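# Trading Sinks for Stops in Bidirectional Wireless Sensor Networks: A Lifetime Law for Limited Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract**—Moving the sinks of a wireless sensor network (WSN) prolongs its lifetime, but the existing guarantees for multiple sinks put no budget on the moves. In this paper, we determine up to an absolute constant what a limited number of stops can achieve. We allow any topology with bidirectional links, any batteries, and any constant data rates. We assume splittable routing and negligible travel times, and we charge the node hosting a sink for the data it receives. The best lifetime of $m$ sinks on a cyclic schedule with $K$ stops is then within a constant factor of the smaller of two quantities: the lifetime of $m$ sinks that move without limit, and that of $K$ static sinks. For prescribed sites, a schedule that visits each site at most once per cycle attains the corresponding bound and can be found in expected polynomial time. The constant is 3 for one sink and very large in general. If hosts are not charged, the factor grows linearly with the largest ratio between the capacity of a neighborhood and that of its center. In unit disk networks it is again constant if seven times as many sinks and stops are allowed.

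**Index Terms**—Approximation algorithms, lifetime, routing, sink mobility, wireless sensor networks (WSNs).

## I. INTRODUCTION

A wireless sensor network (WSN) usually fails first around its sinks, where all the traffic converges. A designer can relieve these nodes by installing more sinks or by moving the existing ones. The first remedy costs hardware. The second costs a journey and a rebuilding of the routes at each move. A basic design question is how many moves it takes to replace a sink.

Luo and Hubaux [1] distinguish *fast mobility*, where data may wait for a sink to collect them, from *slow mobility*, where data are routed at once to the current sinks. For slow mobility, they formulate the joint mobility and routing problem, approximate it for multiple sinks, and ask whether the sinks should move at all. Their answer is qualitative, and their optimization puts no price on a move. An optimal schedule for $m$ sinks and $n$ nodes may consist of $n$ unrelated layouts, and hence of up to $nm$ relocations. Yet the premise of slow mobility is that sinks move rarely.

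In this paper, we limit the number of stops. Two obstacles are evident. Sinks that stop only at the sites of a set $Z$ cannot beat the lifetime $S(Z)$ obtained with a static sink at every site. Nor can they beat the lifetime $T_m$ of $m$ sinks that move freely. We prove that, **up to an absolute constant, there is no other obstacle**. This holds with no additional sinks and with at most one visit to each site per cycle. As $S(Z)$ is also the lifetime of fast mobility over $Z$, the result ties together the static, slow, and fast approaches.

In the model of Section III (bidirectional links, splittable routing, negligible travel times, charged hosts), we obtain these results:

- We show that $m$ sinks visiting each site of $Z$ at most once per cycle can achieve lifetime $\Omega(\min\{T_m,S(Z)\})$. This characterizes the optimal lifetime for every number of sinks and stops.
- We construct such a schedule in expected polynomial time, which gives a constant-factor approximation for prescribed sites.
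- We transfer the result to the uncharged hosts of [1], with a loss that is tight up to a constant. In unit disk networks, a factor of seven in sinks and stops removes this loss.
- We deduce that, in homogeneous networks of bounded degree, the lifetime grows linearly with the number of stops until it saturates.

After reviewing the literature in Section II, we set up the problem in Sections III and IV. Section V treats one sink. Section VI solves two subproblems, and Section VII combines them into the main theorem. Section VIII covers other models and typical networks, and Section IX lists open questions.

## II. RELATED WORK

We discuss first what is known about sink mobility and then the techniques that we borrow.

### A. Sink Mobility With and Without a Budget

Early formulations appear in [2]–[4]. Shi and Hou [5] give a $(1-\epsilon)$-approximation for one sink that may be anywhere in the plane. The closest work is [1], which handles multiple sinks by combining the packing method of [6] with a median oracle [7]. A better oracle, such as the one announced in [8], improves the ratio but does not control the moves.

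Restrictions on movement have been treated by integer programs and heuristics, for one sink [9] and for several [10], [11]. Static placement is studied in [12], and delay-tolerant collection in [13] and [14]. We know of no earlier constant-factor guarantee for arbitrarily many sinks under a budget of stops.

### B. Rounding and Decomposition Techniques

Using each site only once can be expensive. For single-hop coverage it leads to the domatic number, which can be logarithmically smaller than its fractional relaxation [15]. We show that multihop routing avoids such a loss.

We route through random intermediate nodes, following Valiant and Brebner [16], and use product demands within clusters, as Räcke [17] does. Treating nearly isolated clusters separately, so as to keep the exact number of centers, is familiar from the median problem [18], [19]. Proposition 5 adapts the trace argument of Arora, Barak, and Steurer [20]. Our trimmed sets are in the spirit of Saranurak and Wang [21].

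## III. SYSTEM MODEL

A WSN is a connected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n$ nodes and the following properties:

- A) Links are bidirectional.
- B) Node $x$ generates data at a constant rate $\lambda_x\ge0$, and not all rates are zero. Data may be split over several paths. They must be delivered at once to nodes that currently host a sink.
- C) A unit of data sent along a path with at least one link puts a unit of *load* on every node of the path, including both ends. Data generated at a host can be delivered for free.
- D) Node $x$ can bear a total load $c_x>0$, its *capacity*.
- E) Sinks travel in negligible time, and a sink may be idle.

*Remarks:* With energy reserve $E_x$ and unit energies $e_x^{\rm tx}$ and $e^{\rm rx}$, we take $c_x=E_x/(e_x^{\rm tx}+e^{\rm rx})$. Sources are thus charged for a reception too. This simplification is also used in the derivations of [1], and it changes lifetimes by a factor of at most $1+e^{\rm rx}/\min_x e_x^{\rm tx}$. Under C), a sink listens through the radio of its host. In [1] the host pays nothing, and we treat that case in Section VIII.

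## IV. PROBLEM FORMULATION

### A. Schedules and Stops

A *schedule* is a finite cyclic sequence of epochs. Each epoch has a duration, a set of at most $m$ hosts, and a routing. The *congestion* is the largest ratio between the time-averaged load of a node and its capacity. The *lifetime* is the inverse of the congestion, that is, the longest time to which the cycle can be stretched without exceeding a capacity.

A *stop* is a maximal cyclic interval of time during which a given node is a host. A *round* over a nonempty set $Z\subseteq\mathcal V$ of *sites* is a schedule with at most one stop at each site and none elsewhere. Executing a schedule with $K$ stops takes at most $K$ relocations after deployment.

### B. The Quantities to Be Compared

We denote the optimal lifetimes as follows:

- $T_m$ for $m$ sinks without restriction, and $T_{m,K}$ with at most $K$ stops in total;
- $R_m(Z)$ for a round of $m$ sinks over $Z$;
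- $S(Z)$ for a static sink at every site of $Z$, and $S_K=\max_{|Z|\le K}S(Z)$.

*Proposition 1:* Every schedule of $m$ sinks confined to $Z$ has lifetime at most $\min\{T_m,S(Z)\}$.

*Proof:* The first bound holds by definition. The time average of the routings is a static routing to $Z$ with the same congestion. ■

From now on, we fix $Z$ and an optimal static routing to it. Let $a_z$ be the rate at which this routing delivers data to $z$. We discard the sites with $a_z=0$.

## V. LIMITED STOPS FOR A SINGLE MOBILE SINK

*Proposition 2:* We have $1/R_1(Z)\le 2/T_1+1/S(Z)$. Hence $R_1(Z)\ge\frac13\min\{T_1,S(Z)\}$, and the constant $\frac13$ is best possible.

*Proof:* Averaging an optimal schedule over time gives a unit flow $F_x$ from each source $x$. All these flows end in the same distribution, namely that of the sink. The flow $\sum_x\lambda_xF_x$ has congestion $1/T_1$.

Let the sink pause at $z$ for a fraction $a_z/\sum_x\lambda_x$ of the time. Meanwhile, each source $x$ selects a static path ending at $z$, in proportion to its flow. If that path starts at $x'$, the data follow $F_x$, then $F_{x'}$ backward, and then the path. On average, every $F_x$ carries $\lambda_x$ in each direction and every static path carries its original flow. This proves the inequality.

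For tightness, join a hub of rate $q$ to $q$ leaves of rate 1, each through its own relay of rate 0 and capacity 1. All other capacities are large, and $Z$ is the set of leaves. Then $T_1\ge1$ and $S(Z)\ge1$. A single sink at a leaf puts a total load $3q-2$ on the relays, so $R_1(Z)\le q/(3q-2)$. ■

*Remarks:* For several sinks, it also matters which sites are occupied together. Consider a star with a strong center of rate 0, whose $m+1$ leaves are the sites and have unit rate and capacity. Leaving each leaf unattended in turn gives lifetime $(m+1)/2$, whereas one more sink gives infinite lifetime. Thus the number of sinks cannot be treated approximately.

The example also explains why stops are counted cyclically. No leaf can be unattended for more than one time unit. If each were attended during one ordinary interval, a lifetime above 2 would need $m+1$ sinks at its midpoint.

## VI. INDUCED SUBPROBLEMS

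We first replace the network by an overlay on the sites. We then identify two kinds of sets that can be served economically. Here and in Section VII, $O(\cdot)$ hides only absolute constants.

### A. The Overlay

For a random partition $\Pi$ of $Z$, let $B_u$ be the block containing $u$, and define

$$H(u,v)=\mathbb E\left[\frac{a_ua_v}{a(B_u)}\,1_{v\in B_u}\right].\tag{1}$$

A set as an argument denotes summation, as in $a(B)$ or $H(X,Y)$. The matrix $H$ is symmetric and $H(u,Z)=a_u$.

*Proposition 3:* Let $\gamma=1/T_m+1/S(Z)$. There is a random partition $\Pi$ with at most $m$ blocks for which all the demands $H(u,v)$ can be routed together in $\mathcal G$ with congestion at most $2\gamma$.

*Proof:* Pick an epoch of an optimal unrestricted schedule, in proportion to its duration. Each site $u$ picks a static path ending at $u$, and then a path used by the source of that path in the epoch, both in proportion to flow. Reversing the first path and appending the second gives a walk from $u$ to a sink. If each $u$ sends $a_u$ along its walk, the expected load of a node $x$ is at most $\gamma c_x$.

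Group the sites by the sink they reach. For $u$ and $v$ in a block $B$, send $a_ua_v/a(B)$ along the walk of $u$ and back along that of $v$. The walk of $u$ carries $2a_u$ in total. Now take expectations. ■

We view $H$ as the link capacities of an *overlay* on $Z$. A *plan* specifies, in a piecewise constant manner, a set of *open* sites and an overlay flow that delivers a demand vector to them. Its *volume* is the time integral of the flow, link by link.

A set $X$ is *$k$-servable* if some plan on $[0,1)$ delivers the demand $a1_X$ at all times and satisfies three conditions:

1. It uses only sites of $X$ and links within $X$.
2. At most $k$ sites are open at a time, each during a single interval.
3. Its volume is $O(H)$.

A plan of any constant duration suffices, since it can be stretched. By rescaling the flow paths of each origin, the same open sites can handle any time-varying demand bounded by $Da1_X$, at $D$ times the volume.

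To build plans, we assign to each open site $j\in X$ an *intake* $f_j:X\to\mathbb R_{\ge0}$. Suppose that $g=\sum_{j\text{ open}}f_j$ and some $\zeta>0$ satisfy

$$\zeta\,a(Y)\le H(Y,X\setminus Y)+g(Y)\qquad\forall\,Y\subseteq X.\tag{2}$$

By the max-flow min-cut theorem, a flow of at most $H/\zeta$ within $X$ moves the demand $a1_X$ to a vector bounded by $g/\zeta$. It then remains to carry at most $f_j(u)/\zeta$ from each $u$ to each open $j$.

### B. Ownership

Let $\partial(X)=H(X,Z\setminus X)$ and $\phi(X)=\partial(X)/a(X)$. For $b:Z\to[0,1]$, write $a(b)=\sum_ua_ub(u)$. The *share* of $b$ in a block $B$ is $\sum_{u\in B}a_ub(u)/a(B)$. We say that $b$ *owns* $B$ if this share exceeds $1/2$.

Let $\omega(b)$ be the expected number of blocks owned by $b$, and let $p(b)$ be the probability that it owns none. Sets are identified with their indicators. Then $\omega$ is monotone and superadditive, and

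$$\sum_ib_i\le1\ \Longrightarrow\ \sum_i\omega(b_i)\le m.\tag{3}$$

We can therefore regard $\omega(X)$ as the number of sinks to which $X$ is entitled.

A block $B$ in which $X$ has share $t$ contributes $t\,a(B\cap X)$ to $H(X,X)$ and $(1-t)a(B\cap X)$ to $\partial(X)$. Consequently, for nonempty $X$,

$$p(X)\le2\phi(X),\qquad\omega(X)\ge1-2\phi(X).\tag{4}$$

Define $H^X$ on $X\times X$ as in (1), but counting only the blocks owned by $X$. Let $y_v^X=H^X(v,v)/a_v$. For $u,v\in X$ and $Y\subseteq X$, we have

$$H^X(u,v)\le a_uy^X_v,\qquad y^X(X)\le\omega(X),\qquad H^X(Y,Y)\ge a(Y)-2\partial(Y).\tag{5}$$

The first two bounds are immediate. For the third, note that $H(Y,Y)=a(Y)-\partial(Y)$, and that an omitted block contributes no more to $H(Y,Y)$ than to $\partial(Y)$.

Finally, $X$ is *$\delta$-trimmed* if it maximizes $\delta a(Y)-\partial(Y)$ among its own subsets $Y$. Comparing $X$ with $X\setminus Y$ then gives

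$$\partial(Y)\le\delta a(Y)+2H(Y,X\setminus Y)\qquad\forall\,Y\subseteq X.\tag{6}$$

We fix the constants

$$\eta=\frac1{400},\quad L=\frac{32}{\eta^2},\quad\delta_*=\frac1{(40L)^2},\quad s=\left\lceil\frac4{\eta\delta_*^2}\right\rceil,\quad\epsilon=\frac1{600s}.$$

### C. Sets Served by One Sink

A set $A$ is *tight* if

$$\tfrac12\le\omega(A)\le L\qquad\text{and}\qquad\phi(A)\le\delta(A):=(40\,\omega(A))^{-2}.$$

Note that $\delta_*\le\delta(A)\le1/400$. A *core* is a tight set that is 1-servable.

*Proposition 4:* Every tight set contains a core.

*Proof:* See Appendix A. ■

### D. Sets Served Within Their Entitlement

For $W\subseteq Z$, let $P_W(u,v)=H^W(u,v)/a_u$. This matrix is substochastic and self-adjoint for the inner product $\langle f,f'\rangle=\sum_ua_uf(u)f'(u)$. Its quadratic form is

$$\langle f,P_Wf\rangle=\mathbb E\sum_{B\text{ owned by }W}\frac1{a(B)}\Big(\sum_{u\in B\cap W}a_uf(u)\Big)^2,$$

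so its eigenvalues lie in $[0,1]$.

*Proposition 5:* If $\operatorname{tr}P_W^{2s}>\eta\,\omega(W)$, then $W$ contains a tight set.

*Proof:* See Appendix B. ■

*Proposition 6:* If $W$ is $\epsilon$-trimmed and $\operatorname{tr}P_W^{2s}\le\eta\,\omega(W)$, then $W$ is $\lfloor\omega(W)\rfloor$-servable.

*Proof:* See Appendix C. ■

*Remarks:* A core uses one sink but may be entitled to slightly less than one. These deficits add up. We will recover them by letting some cores go without a sink once per cycle.

## VII. LIMITED STOPS FOR MULTIPLE MOBILE SINKS

### A. The Rounding Algorithm

*Proposition 7:* There is a cyclic plan of duration between $1/4$ and $1$ and of volume $O(H)$ that delivers the demand $a$ at all times. It opens at most $m$ sites at a time, and each site during at most one cyclic interval.

*Proof:* We proceed in four steps.

*Step 1: Decomposition.* We build disjoint cores $A_1,\dots,A_r$, starting from none. Let $W$ maximize $\epsilon a(W)-\partial(W)$ among the sets disjoint from the current cores. If Proposition 5 applies to $W$, we extract a new core by Proposition 4 and repeat. When this process ends, $W$ is $\lfloor\omega(W)\rfloor$-servable by Proposition 6.

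Let $U$ consist of the sites outside $W$ and the cores. For $Y\subseteq U$, the choice of $W$ gives

$$\epsilon a(Y)\le\partial(W\cup Y)-\partial(W)\le H\big(Y,Z\setminus(W\cup Y)\big).$$

Hence a flow of at most $H/\epsilon$ carries $a1_U$ into the cores. It brings at most $a_v/\epsilon$ to each core site $v$. Define the *basin* $b_i$ to be 1 on $A_i$, the fraction of the flow from $u$ that ends in $A_i$ for $u\in U$, and 0 elsewhere. Then $1_W+\sum_ib_i=1$. Basins support two operations.

*Delivery.* Any demand bounded by $O(ab_i)$ can be collected into $A_i$ along the above flow, suitably rescaled, and delivered by the plan of $A_i$.

*Mixing.* Any demand bounded by $O(ab_i)$ can be moved, without a sink, onto any other such vector of the same total. Indeed, the time average of the one-sink plan of $A_i$ sends the data of every site of $A_i$ to one common distribution. We collect both vectors into $A_i$, send them to this distribution, and reverse the second flow.

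The cores are disjoint, and the collecting flows sum to at most $H/\epsilon$. So both operations have total volume $O(H)$ over all basins and one unit of time.

Let $p_i=p(b_i)$. As $b_i\ge1_{A_i}$, (4) gives $p_i\le p(A_i)\le1/200$. Since $\omega(b_i)\ge1-p_i$, (3) bounds the number of excess sinks:

$$k:=r+\lfloor\omega(W)\rfloor-m\le\sum_ip_i.\tag{7}$$

If $k\le0$, we run all the plans side by side and are done. Assume $k\ge1$.

*Step 2: Spill flows.* For $p_i>0$, define

$$\sigma_i(u,v)=b_i(u)\,\mathbb E\left[\frac{a_ua_v}{a(B_u)}1_{v\in B_u}\ \Big|\ b_i\text{ owns no block}\right].$$

This flow moves the demand $ab_i$ to the vector $\beta_i(v)=\sigma_i(Z,v)$. The ratio $\beta_i(v)/a_v$ is the conditional mean share of $b_i$ in $B_v$. Therefore

$$\beta_i\le a/2,\qquad\sum_ip_i\sigma_i\le H,\qquad\sum_ip_i\beta_i\le a.\tag{8}$$

In particular, $\sum_v\beta_i(v)(1-b_i(v))\ge a(b_i)/2$.

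Mark each basin independently with probability $1/2$, and let $q=1-\sum_{i\text{ marked}}b_i$. Let $I$ be the set of marked basins with $p_i>0$ and

$$\sum_v\beta_i(v)q(v)\ge a(b_i)/4.\tag{9}$$

Suppose that $i$ is marked. Flipping all the other marks turns $q$ into a function $q'$ with $q+q'\ge1-b_i$. So (9) holds with conditional probability at least $1/2$, and the expectation of $\sum_{i\in I}p_i$ is at least $\frac14\sum_ip_i$. With probability at least $1/7$, this sum is then at least $\frac18\sum_ip_i\ge k/8$. Fix such an outcome.

*Step 3: Sleeping.* Regard time as a circle of length 1. Give each $i\in I$ an independent, uniformly placed, half-open cyclic interval $J_i$ of length $128p_i<1$. Call a site $v$ *free for $i$* if

$$\sum_{l\in I\setminus\{i\}:\ J_l\text{ contains the start of }J_i}\beta_l(v)\le4096\,a_v.$$

Given $J_i$, this fails with probability at most $1/32$, by (8) and Markov's inequality. We say that $i$ *succeeds* if its free sites contribute at least half of the sum in (9). Given $J_i$, it fails to succeed with probability at most $1/16$.

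A successful basin *sleeps* during $J_i$, with no open site. Its plan starts when $J_i$ ends and is cut off when $J_i$ begins. The other basins and $W$ run their plans throughout.

While $i$ sleeps, we multiply $\sigma_i(u,v)$ by $q(v)$ if $v$ is free for $i$, and by 0 otherwise. We then scale this flow by a factor of at most 8, so that its total is $a(b_i)$. Its vector of origins is bounded by $8ab_i$, so mixing can bring the demand $ab_i$ there. By (8), these spill flows have total volume at most $1024H$.

We must also deliver the spilled data. Fix a time and a site $v$. Among the sleeping basins for which $v$ is free, take one whose interval started most recently. The intervals of all the others contain that starting point. Hence the spill rate into $v$ is at most $8\cdot4097\,a_vq(v)$. We divide it among $W$ and the unmarked basins $l$, in proportion to $1_W(v)$ and $b_l(v)$. None of them ever sleeps, and their demands remain $O(a1_W)$ and $O(ab_l)$. All data are thus delivered at all times, with volume $O(H)$.

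*Step 4: Counting sinks.* Fix a time $t$. The number of intervals $J_i$ containing $t$ has mean $\mu\ge16k$ and variance at most $\mu$. It is therefore at most $\mu/2$ with probability at most $1/4$. The number of unsuccessful ones among them has mean at most $\mu/16$, so it reaches $\mu/4$ with probability at most $1/4$. Thus, with probability at least $1/2$, at least $k$ basins sleep at time $t$.

It follows that, with probability at least $1/3$, the times at which at least $k$ basins sleep have measure at least $1/4$. At these times, at most $m$ sites are open. Delete all other times and close up the circle. Cyclic intervals remain cyclic intervals, and the volume does not increase. ■

### B. The Lifetime Law

*Theorem 1:* [SINK-STOP EXCHANGE THEOREM] There is an absolute constant $C$ such that, for every network satisfying A)–E), every $m\ge1$, and every nonempty $Z\subseteq\mathcal V$,

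$$\frac1C\min\{T_m,S(Z)\}\le R_m(Z)\le\min\{T_m,S(Z)\}.$$

A round attaining the lower bound can be computed in expected polynomial time. Moreover, for every $K\ge1$,

$$\frac1C\min\{T_m,S_K\}\le T_{m,K}\le\min\{T_m,S_K\}.$$

*Proof:* The upper bounds follow from Proposition 1. For the lower bounds, put sinks at the open sites of Proposition 7. Data first follow the static routing, which produces the demand $a$ on $Z$. They then follow the plan, with overlay links realized as in Proposition 3. Shortening the resulting walks to paths increases no load. The congestion is at most $1/S(Z)+O(\gamma)=O(\gamma)$. Choosing $Z$ to attain $S_K$ gives the bound on $T_{m,K}$.

We turn to the running time. The static routing is a flow problem. The program for $T_m$ is a packing program with one row per node. Given node weights, its cheapest column solves a weighted $m$-median problem, in which the distance between distinct nodes is the least weight of a path, both ends included. This distance is a metric. So the method of [6] with the constant-factor oracle of [7] gives, as in [1, Proposition 4], a schedule with polynomially many epochs and lifetime $\Omega(T_m)$. Using it in Proposition 3 changes only $C$.

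The proof of Proposition 3 uses only the marginal distribution of each site's walk. Within an epoch, we let all sites choose their sinks as quantiles of one common uniform variable. Then $\Pi$ has polynomial support, and $H$, $H^X$, $\omega$, and $p$ can be evaluated exactly. The remaining constructions use minimum cuts, level sets, constant powers of matrices, and two verifiable random experiments with constant success probability. ■

*Remarks:* By Proposition 1, unlimited revisits to the sites improve on a single round by at most the factor $C$. If data may wait at the sites for collection, the optimal lifetime is $S(Z)$. So delay tolerance gains at most the factor $C$ over $Z$ whenever $S(Z)\le T_m$. Our value of $C$ is far too large for numerical use. The point is that it depends on no parameter of the network.

## VIII. OTHER MODELS AND TYPICAL NETWORKS

### A. The Substitution Effect

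In [1], a sink takes over the work of its host, so the last node of a path bears no load. We mark lifetimes in this model with a hat. Let

$$\kappa=\max_x\frac1{c_x}\sum_{x':\,xx'\in\mathcal E}c_{x'}.$$

For equal capacities, $\kappa$ is the maximum degree.

*Proposition 8:* With uncharged hosts, Theorem 1 holds with $C(1+\kappa)$ in place of $C$. For prescribed sites, a loss of order $\kappa$ is unavoidable.

*Proof:* Every unit of load that a host is spared is charged to one of its neighbors. So the congestions of any schedule in the two models differ by a factor of at most $1+\kappa$.

Now take a star with unit capacities and a center of rate 0, whose $\kappa\ge2$ leaves have rate 1 and form $Z$. Then $\hat T_1\ge1$ and $\hat S(Z)=\infty$, whereas $\hat R_1(Z)\le1/(\kappa-1)$. ■

### B. Unit Disk Networks

Let the nodes be distinct points of the plane, linked when their distance is at most 1. We now let a sink stand anywhere in the plane and hear all nodes within distance 1. A colocated node pays nothing.

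*Proposition 9:* In this model, for arbitrary rates and capacities, $\hat T_{7m,7K}\ge\frac1C\min\{\hat T_m,\hat S_K\}$.

*Proof:* For every clique, add a virtual node adjacent to its members, with rate 0 and capacity $\sum_xc_x$. The unit disk around a sink splits into six sectors, and the nodes in each sector form a clique. So a sink can be simulated, in the model of Section III, by sinks at six virtual nodes and at the colocated node, if any.

Apply Theorem 1 to the enlarged network, with $7m$ sinks and the at most $7K$ sites that simulate an optimal static placement. Realize each stop at the point that gave rise to its site. A path through a virtual node can skip that node, because its neighbors are adjacent. No real load increases. ■

### C. Homogeneous Networks and Grids

*Proposition 10:* Suppose that all nodes have rate $\lambda$ and capacity $c$, the maximum degree is $\Delta$, and $m\le K\le n/2$. Then

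$$T_{m,K}=\Theta\!\left(\min\left\{T_m,\frac{Kc}{n\lambda}\right\}\right),$$

with constants that depend only on $\Delta$. The same holds with uncharged hosts. Sites and a schedule achieving this bound can be found in expected polynomial time.

*Proof:* The data of at least $n/2$ nodes must enter the sites, so $S_K\le2Kc/(n\lambda)$. Conversely, root a spanning tree and repeatedly detach a minimal rooted subtree with at least $n/K$ nodes. Together with the remainder, this gives at most $K$ connected parts, each with at most $1+\Delta n/K$ nodes. With one site in each part, $S(Z)\ge Kc/((\Delta+1)n\lambda)$. Now apply Theorem 1 and Proposition 8. ■

*Remarks:* In such networks, the gain over $m$ static sinks is proportional to the number $K/m$ of stops per sink, until it reaches the full gain $T_m/S_m$.

As an example, take the $\sqrt n\times\sqrt n$ grid with $c/\lambda=n$, as in [1]. The mean distance to any $m\le n/2$ sinks is $\Omega(\sqrt{n/m})$, so comparing total load with total capacity gives $T_m=O(\sqrt{mn})$. This is attained by cutting the grid into $\lfloor\sqrt m\rfloor^2$ nearly equal rectangles, moving one sink uniformly in each, and routing first along rows and then along columns. Hence

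$$T_{m,K}=\Theta\big(\min\{K,\sqrt{mn}\}\big).$$

For $m=1$, the saturation level agrees with the values near $1.5\sqrt n$ in [1, Table III].

## IX. CONCLUSION

For bidirectional networks with charged hosts, we have shown that a stop is worth as much as a static sink, up to a constant factor, until the limit of unrestricted mobility is reached. Neither extra sinks nor repeated visits within a cycle are needed.

Three questions remain open. The first is the true value of the constant for several sinks. The second is how well the $K$ sites can be selected in heterogeneous networks. The third is whether a similar law holds when the budget is on the distance traveled.

## APPENDIX A
### PROOF OF PROPOSITION 4

Let $A$ be tight and $\delta=\delta(A)$. We either show that $A$ is 1-servable or find a tight proper subset, with which we start again.

If $A$ is not $\delta$-trimmed, a subset $Y$ maximizing $\delta a(Y)-\partial(Y)$ is nonempty and proper, and $\phi(Y)<\delta$. By (4) and monotonicity, $\frac12\le\omega(Y)\le\omega(A)$, so $Y$ is tight. Assume therefore that $A$ is $\delta$-trimmed.

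Write $y=y^A$. For $y_j>0$, let $f_j=H^A(\cdot,j)/y_j$. By (5),

$$f_j\le a,\qquad y(A)\le L,\qquad\sum_jy_jf_j(A)\ge a(A)/2.$$

Call $j$ *good* if $f_j(A)\ge a(A)/(4L)$. The other sites contribute at most $a(A)/4$ to the last sum, so $\sum_{j\text{ good}}y_j\ge1/4$. On $[0,1/4)$, open the good sites one after another, site $j$ for time $y_j$ and with intake $f_j$.

Suppose that (2) holds for $X=A$, $\zeta=\delta/(8L)$, and $g=f_j$, for every good $j$. Send the intake directly over the links $(u,j)$. This adds volume at most $y_jf_j(u)/\zeta\le H(u,j)/\zeta$. As $\delta\ge\delta_*$, the set $A$ is 1-servable.

Otherwise, let $Y$ violate (2) for a good $j$. Then $f_j(Y)<a(A)/(8L)$, and so $a(A\setminus Y)\ge f_j(A\setminus Y)>a(A)/(8L)$. It follows that

$$H(Y,A\setminus Y)<\frac{\delta\,a(Y)}{8L}\le\delta\min\{a(Y),a(A\setminus Y)\}.$$

By (6), both $Y$ and $A\setminus Y$ have $\phi\le3\delta$, and by (4) both have $\omega\ge1/2$. By superadditivity, one of them has $\omega\le\omega(A)/2$. Its threshold $\delta(\cdot)$ is at least $4\delta$, so it is tight. Q.E.D.

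## APPENDIX B
### PROOF OF PROPOSITION 5

Write $P=P_W$ and $y=y^W$, so that $P(v,v)=y_v$. If $y_v=0$, the column of $v$ vanishes by (5). For the other sites, define

$$r_v=\frac{P^{2s}(v,v)}{y_v}\le1,\qquad\xi_v=\frac1{y_v}\sum_uy_uP^s(u,v).$$

We have $\sum_vy_vr_v>\eta\,y(W)$ by assumption and (5). We also have $\sum_vy_v\xi_v\le y(W)$, because $P$ is substochastic. Hence some $v$ satisfies $r_v>\frac\eta2(1+\xi_v)$. For this $v$, both $r_v>\eta/2$ and $\xi_v<2/\eta$.

Let $\psi=P^s(\cdot,v)/y_v$, extended by zero outside $W$, and let $N=a_v/y_v$. Self-adjointness gives

$$\sum_ua_u\psi(u)\le N,\qquad\|\psi\|^2=r_vN.$$

Let $\mathcal D(\psi)=\frac12\sum_{u,u'\in Z}H(u,u')(\psi(u)-\psi(u'))^2$. Since $\psi\ge0$ and $H\ge H^W$,

$$\mathcal D(\psi)\le\|\psi\|^2-\langle\psi,P\psi\rangle=\frac{a_v}{y_v^2}\big(P^{2s}-P^{2s+1}\big)(v,v)\le\frac N{2s}.$$

The last step uses $x^{2s}(1-x)\le x/(2s)$ on $[0,1]$.

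Put $h=\max\{\psi-\eta/8,0\}$. Then $\mathcal D(h)\le\mathcal D(\psi)$. Moreover, $h^2\ge\psi^2-\eta\psi/4$, so $\|h\|^2\ge\eta N/4$. We now use the standard Cheeger argument. By the Cauchy–Schwarz inequality,

$$\int_0^\infty\partial(\{h^2>t\})\,dt\le\sqrt{2\mathcal D(h)}\,\|h\|,\qquad\text{while}\qquad\int_0^\infty a(\{h^2>t\})\,dt=\|h\|^2.$$

So some nonempty level set $A\subseteq W$ has $\phi(A)\le\sqrt{4/(s\eta)}\le\delta_*$.

On $A$ we have $\psi>\eta/8$, which gives $y(A)\le8\xi_v/\eta<16/\eta^2$. Every block owned by $A$ is owned by $W$ and contributes more than $1/2$ to $y(A)$. Hence $\omega(A)\le2y(A)\le L$. By (4), $\omega(A)\ge1/2$, so $A$ is tight. Q.E.D.

## APPENDIX C
### PROOF OF PROPOSITION 6

Write $P=P_W$, and give site $v$ the pause time $\theta_v=100P^{2s}(v,v)\le100$. By assumption, $\theta(W)\le\omega(W)/4$.

Let $M(u,v)=a_uP^s(u,v)$ if both $P^s(u,v)\le\theta_v$ and $P^s(v,u)\le\theta_u$, and let $M(u,v)=0$ otherwise. Then $M$ is symmetric, $M(W,v)\le a_v$, and $M(u,v)\le a_u\theta_v$.

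As $P^{2s}(v,v)=\sum_uP^s(v,u)P^s(u,v)$, Markov's inequality gives

$$\sum_{u:\,P^s(u,v)>\theta_v}a_uP^s(u,v)=a_v\sum_{u:\,P^s(u,v)>\theta_v}P^s(v,u)\le\frac{a_v}{100}.$$

Furthermore, $1-x^s\le s(1-x)$ and (5) imply $\langle1_Y,P^s1_Y\rangle\ge a(Y)-2s\,\partial(Y)$. Therefore

$$M(Y,Y)\ge0.98\,a(Y)-2s\,\partial(Y)\qquad\forall\,Y\subseteq W.\tag{10}$$

*The rule.* We build a plan on $[0,1/100)$. Once opened, site $j$ keeps a fixed intake $f_j$ for time $\theta_j$, or until the plan ends, and is never opened again. Let $g$ be the sum of the current intakes. Let $\rho_u=\theta_u/a_u$ and $\nu(f)=\sum_u\rho_uf(u)$. We maintain $g\le2a$ and, for every site opened,

$$\theta_jf_j\le M(\cdot,j),\qquad\theta_jf_j(W)\ge\tfrac34a_j,\qquad\nu(f_j)\ge\tfrac12.\tag{11}$$

At time 0, and whenever a site closes, we open unused sites until (2) holds for $X=W$ and $\zeta=\epsilon$.

*A suitable site always exists.* Let $Y$ violate (2). By (6), $\partial(Y)\le3\epsilon a(Y)$, so (10) gives $M(Y,Y)\ge0.97a(Y)$. Let $Y'=\{u\in Y:g(u)<a_u\}$. Then $a(Y\setminus Y')\le g(Y)<\epsilon a(Y)$, and

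$$\sum_{j\in Y'}\big(a_j-M(Y',j)\big)\le(0.03+2\epsilon)\,a(Y).$$

Call $j\in Y'$ *inner* if $M(Y',j)\ge\frac34a_j$. The other sites of $Y'$ have total weight at most $(0.12+8\epsilon)a(Y)$.

Next, we bound the weight of the inner sites that have already been opened. Such a site has $M(W\setminus Y',j)\le a_j/4$, so (11) gives $\theta_jf_j(Y)\ge a_j/2$. Over the sites that have closed, the sum of $\theta_jf_j(Y)$ is at most the time integral of $g(Y)$, hence at most $0.02a(Y)$. Over the open sites, it is at most $100g(Y)\le100\epsilon a(Y)$. So the used inner sites weigh at most $(0.04+200\epsilon)a(Y)$.

The set $F$ of unused inner sites therefore satisfies

$$a(Y\setminus F)\le(0.16+209\epsilon)a(Y)\le0.2\,a(Y),\qquad M(F,F)\ge0.57\,a(Y)\ge a(F)/2.$$

In particular, $F$ is nonempty. Every $j\in F$ has $\theta_j>0$, and we consider the candidate intake $f_j=M(\cdot,j)1_{Y'}/\theta_j$. By the symmetry of $M$ and the inequality $x+1/x\ge2$,

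$$\sum_{j\in F}a_j\nu(f_j)\ge\sum_{u,j\in F}M(u,j)\frac{\rho_u}{\rho_j}\ge M(F,F)\ge\frac{a(F)}2.$$

So some $j\in F$ has $\nu(f_j)\ge1/2$, and we open it. It satisfies (11). As $f_j\le a1_{Y'}$, the bound $g\le2a$ is preserved. Each step consumes an unused site, so (2) is restored after finitely many steps.

*Number of sinks.* By (11), the number of open sites is at most

$$2\nu(g)\le4\theta(W)\le\omega(W).$$

*Volume.* The flows given by (2) are at most $H/\epsilon$ at all times. Over the whole plan, it remains to carry at most $\theta_jf_j(u)/\epsilon\le a_uP^s(u,j)/\epsilon$ from $u$ to $j$. We spread this amount over the $s$-step walks of $P$ from $u$ to $j$, in proportion to their probabilities. Since $\sum_ua_uP(u,v)\le a_v$, each of the $s$ steps puts at most $a_vP(v,v')/\epsilon\le H(v,v')/\epsilon$ on a link $(v,v')$. The total volume is at most $(s+1)H/\epsilon$, and it stays within $W$. Q.E.D.
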